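# Minimax Rates of Least-Squares Regression with Randomly Missing Training Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax excess risk of bounded linear regression when each entry of the training covariates is observed independently with probability $p$ and the predictor is evaluated on complete covariates. For $n$ records in dimension $d$, with no assumption on the covariance matrix, the risk equals

$$\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}+\min\Big\{1,\ \frac{1-p}{p\sqrt n},\ \frac1{np^d}\Big\}$$

up to universal constants. We also obtain the exact dependence on a lower bound for the smallest eigenvalue. The lower bound shows that no method has a $1/n$ rate with a constant polynomial in $d$ and $1/p$, contrary to a guarantee stated for debiased averaged stochastic gradient descent. The upper bound uses an estimator built on minimum-variance unbiased imputation. It gains a factor $1-p$ over the standard bound for inverse-probability weighting and a factor $d$ over complete-case analysis.

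***Keywords:*** missing covariates, minimax rates, fast rates, unbiased imputation, stochastic gradient descent

## 1 Introduction

Missing covariates are common in regression (Little and Rubin, 2019). In the basic model, each entry of each training vector is retained with probability $p$, independently of everything else. The aim is to learn the predictor that one would have learned from complete data. Only a fraction $p^d$ of the records is complete, so discarding the others is expensive.

Existing guarantees are of two kinds. Unbiased gradient estimates give excess risk of order $n^{-1/2}$ without conditions on the covariance matrix (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012; Ma and Needell, 2019). The faster order $n^{-1}$ is available under eigenvalue conditions (Loh and Wainwright, 2012; Wang et al., 2019). With complete data, such conditions are unnecessary: averaged stochastic gradient descent (SGD) attains $d/n$ for every covariance matrix (Bach and Moulines, 2013).

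This raises the question of whether a fast rate free of eigenvalue conditions survives missingness. Sportisse et al. (2020) state a positive answer for a debiased version of averaged SGD. We show that the answer is negative for every estimator, and we determine the correct rate. To our knowledge, it was not previously known in any of its dependences on $n$, $d$ and $p$ once the design is allowed to be ill conditioned.

*Contributions.* Write $q=1-p$.

1. We prove a lower bound of order $\min\{1,q/(p\sqrt n),1/(np^d)\}$. It holds in well-specified models and for nonlinear predictors. For fixed $p$, the slow rate $n^{-1/2}$ therefore appears already in dimension $d\asymp\log n$. It does so even without label noise.
2. We prove two inequalities for the best linear unbiased imputation. The first shows that its second moment exceeds twice that of the covariates by a matrix with trace of order $q^2/p$. For inverse-probability weighting, this trace can be of order $q/p$.
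3. We construct an estimator that matches the lower bound, also under misspecification. The two bounds agree up to universal constants for all $n$, $d$ and $p$, and they include the dependence on the smallest eigenvalue.

Section 2 introduces the model. Sections 3 and 4 contain the lower and upper bounds, and Section 5 combines them. All proofs are in the Appendix.

### 1.1 Background

**Regression with missing covariates.** Inverse-probability corrections of second moments are analyzed by Loh and Wainwright (2012) and Lounici (2014). Wang et al. (2019) show that an unknown covariance can force a factor $p^{-2}$, by making information depend on two entries being observed together. We use this device as well. Risebrow and Berrett (2026) obtain matching bounds for well-conditioned designs. Ayme et al. (2022, 2023) study a different task, in which entries are also missing at prediction time and the benchmark changes accordingly.

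**Learning from partially observed attributes.** In Cesa-Bianchi et al. (2011), Hazan and Koren (2012) and Bullins et al. (2016), the learner chooses a few entries of each record. The lower bound of Hazan and Koren (2012) for ridge regression concerns accuracies of order at least $d^{-1/2}$, so it does not exclude a rate $\mathrm{poly}(d)/n$. For random masks, gradient corrections are developed by Ma and Needell (2019), Sportisse et al. (2020) and Genans and Scornet (2026).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The diagonal part of $A$ is $\operatorname{Diag}(A)$, its pseudoinverse is $A^+$, and $e_j$ is the $j$-th coordinate vector. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

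## 2 Regression with Missing Covariates

For a random pair $(x,y)\in\mathbb R^d\times\mathbb R$, put $H=\mathbb E[xx^\top]$ and $b=\mathbb E[xy]$. For $0\le\mu\le1/d$, let $\mathcal P_\mu$ be the set of laws satisfying

$$\|x\|\le1,\qquad |y|\le1,\qquad H\succeq\mu I .$$

The choice $\mu=0$ places no condition on $H$. The excess risk of a function $f$ is

$$\mathcal E(f)=\mathbb E(y-f(x))^2-\min_{\|\beta\|\le1}\mathbb E(y-x^\top\beta)^2 .$$

We identify $\beta$ with $x\mapsto x^\top\beta$. A law is *well specified* if $y=x^\top\beta+\epsilon$, where $\|\beta\|\le1$ and $\epsilon$ is centered and independent of $x$. In that case $\mathcal E(f)=\mathbb E(f(x)-x^\top\beta)^2$.

A *mask* is a diagonal matrix $D$ with independent $\mathrm{Bernoulli}(p)$ diagonal entries, independent of $(x,y)$. The probability $p\in(0,1)$ is known. The learner observes $n$ independent copies of the record $(D,Dx,y)$. The minimax risk is

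$$\mathcal R(n,d,p,\mu)=\inf_{\hat f}\ \sup_{\mathcal P_\mu}\ \mathbb E\,\mathcal E(\hat f),$$

where $\hat f$ may be randomized and nonlinear. With the convention $1/0=\infty$, define

$$r_{\rm full}=\min\Big\{\frac dn,\frac1{\sqrt n}\Big\},\qquad 
r_{\rm miss}=\min\Big\{1,\ \frac{q}{p\sqrt n},\ \frac{q^2}{p^2\mu n},\ \frac1{np^d}\Big\}.$$

The first quantity is the complete-data rate (Shamir, 2015).

For a fixed matrix $A$, an entrywise computation gives

$$p^{-2}\,\mathbb E[DAD]=A+\frac qp\operatorname{Diag}(A). \tag{1}$$

This identity is familiar from dropout (Clara et al., 2024), where the diagonal term makes a singular design effectively nonsingular (Li et al., 2024). Here it shows that the unbiased estimate $Dx/p$ fluctuates even in directions in which $x$ does not.

## 3 Lower Bounds

### 3.1 Hiding a Linear Functional

We first construct a real-valued analogue of additive secret sharing. A number $s$ is a linear function of a bounded random vector, but an incomplete observation of the vector says little about $s$.

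**Lemma 1 (Hidden functional).** *For every $m\ge1$, there are a unit vector $v\in\mathbb R^m$ and a centered random vector $\xi$ with*

$$v^\top\xi=0,\qquad\|\xi\|\le1,\qquad \mathbb E[\xi\xi^\top]\succeq\frac{I-vv^\top}{16m},$$

*such that, for an independent $m\times m$ mask $D$, the laws $P_s$ of $(D,D(\xi+sv))$ satisfy*

$$h^2(P_s,P_{s'})\le2p^m+1000\,\frac p{q^2}\,(s-s')^2 .$$

The entries of $v$ decay geometrically, at a speed matched to the position of the first missing entry. This choice avoids logarithmic losses.

In our hard instances, the unknown parameter is the product of two hidden signs. The next lemma shows that the two amounts of information then multiply.

**Lemma 2 (Product of distances).** *For probability measures $P_{\pm}$ and $Q_{\pm}$, let $R_\theta=\frac12\sum_{z=\pm1}P_z\otimes Q_{\theta z}$, where $\theta=\pm1$. Then*

$$h^2(R_+,R_-)\le2\,h^2(P_+,P_-)\,h^2(Q_+,Q_-).$$

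### 3.2 Lower Bounds for the Excess Risk

**Theorem 1 (Lower bound).** *For all $n,d\ge1$, $p\in(0,1)$ and $0\le\mu\le1/(64d)$,*

$$\mathcal R(n,d,p,\mu)\gtrsim r_{\rm full}+r_{\rm miss}.$$

*The bound remains valid when the supremum is restricted to well-specified laws with invertible $H$.*

Missing entries can also take over the role of the label noise.

**Theorem 2 (Lower bound without noise).** *Let $d\ge2$ and $np^{d-1}\le1/100$. For every estimator, there is a law in $\mathcal P_0$ with $y=x^\top\beta$ almost surely, $\|\beta\|\le1$, and*

$$\mathbb E\,\mathcal E(\hat f)\gtrsim\min\Big\{1,\frac{q^2}{p\sqrt n}\Big\}.$$

## 4 Upper Bounds by Unbiased Imputation

### 4.1 Best Linear Unbiased Imputation

**Definition 1 (Unbiased rule).** An *unbiased rule* assigns a $d\times d$ matrix $T=T(D)$ to every mask, in such a way that $T(D)=T(D)D$ and $\mathbb E[T(D)]=I$.

Thus $T(D)x$ can be computed from the record and has conditional mean $x$. Inverse-probability weighting is the rule $T=D/p$. For $\Sigma\succ0$, define

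$$\Lambda(\Sigma)=\big(\mathbb E[(D\Sigma D)^+]\big)^{-1},\qquad T_\Sigma(D)=\Lambda(\Sigma)(D\Sigma D)^+ .$$

The matrix $\Lambda(\Sigma)^{-1}$ is the Fisher information for a Gaussian mean with missing entries. It also appears in randomized Newton methods (Qu et al., 2016). The following lemma is a form of the Gauss–Markov theorem.

**Lemma 3 (Optimal rule).** *The rule $T_\Sigma$ is unbiased, and the following statements hold.*

*(i) For every unbiased rule $T$, $\ \mathbb E[T_\Sigma\Sigma T_\Sigma^\top]=\Lambda(\Sigma)\preceq\mathbb E[T\Sigma T^\top]$.*

*(ii) If $\Sigma\preceq c\Sigma'$, then $\Lambda(\Sigma)\preceq c\Lambda(\Sigma')$.*

*(iii) $\Sigma^{1/2}\Lambda(\Sigma)^{-1}\Sigma^{1/2}=\mathbb E[\Pi_D]$, where $\Pi_D$ is an orthogonal projection of rank $\operatorname{tr}D$.*

*These statements hold for any law of a diagonal zero–one matrix $D$ with $\mathbb P(D=I)>0$.*

The main step toward the upper bound is to control $\Lambda(\Sigma)$ uniformly in $\Sigma$.

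**Lemma 4 (Cost of unbiased imputation).** *For every $\Sigma\succ0$:*

*(i) $\Lambda(\Sigma)\preceq2\Sigma+W$ for some $W\succeq0$ with $\operatorname{tr}W\le(4q^2/p)\operatorname{tr}\Sigma$;*

*(ii) $\operatorname{tr}(\Sigma^{-1}\Lambda(\Sigma))\le2d+5p^{-d}$.*

One factor $q$ in (i) comes from (1). The other arises because masking $s$ coordinates can remove more than half of the information in at most $2qs$ directions. Part (ii) says that the cost $p^{-d}$ of waiting for complete records is paid once, rather than once per direction.

### 4.2 From Imputation to Prediction

Let $n\ge2$. We reserve the first $n_0=\lfloor n/2\rfloor$ records for choosing an unbiased rule $T$. Given $T$ and $\lambda>0$, the remaining records are used to estimate the $d\times(d+1)$ matrix $M=[H,b]$.

**Algorithm 1.**

1. For each remaining record, draw an independent mask $D'$. Let $D^{(k)}$ be $D$ with its $k$-th diagonal entry replaced by $D'_{kk}$. Form the matrix $Z$ with columns
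$$Z_k=\frac{D_{kk}x_k}{p}\,T(D^{(k)})x\quad(k\le d),\qquad Z_{d+1}=y\,T(D)x .$$
Let $\hat M$ be the average of these matrices.
2. Over all $M'=[H',b']$ with $H'\succeq0$, $\operatorname{tr}H'\le1$ and $\|b'\|\le1$, find a minimizer $\tilde M=[\tilde H,\tilde b]$ of
$$\psi(M')=\big\|(H'+\lambda I)^{-1/2}(\hat M-M')\big\|_F^2 .$$
3. Return a minimizer $\hat\beta$ of $\beta^\top\tilde H\beta-2\tilde b^\top\beta$ over $\|\beta\|\le1$.

The column $Z_k$ is observable. It vanishes unless $D_{kk}=1$, and in that case $D^{(k)}$ selects only observed entries. Steps 2 and 3 are convex programs.

**Lemma 5 (Risk for a given rule).** *For every law in $\mathcal P_0$ and every fixed unbiased rule $T$,*

$$\mathbb E\,\mathcal E(\hat\beta)\le8\lambda+\frac{64}{pn}\operatorname{tr}\big((H+\lambda I)^{-1}\,\mathbb E[THT^\top]\big).$$

### 4.3 Pilot Estimates

Since $H$ is unknown, we use $T_\Sigma$ for a pilot matrix $\Sigma$. The first pilot uses complete records only. Its analysis adapts the leave-one-out argument for ridge regression (Zhang, 2003; Mourtada and Rosasco, 2022).

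**Lemma 6 (Complete-case pilot).** *Let $x_1,\dots,x_N$ be independent copies of $x$, where $N\ge0$, and let $\Sigma=I+\sum_{i\le N}x_ix_i^\top$. Averaging over these vectors and an independent mask gives*

$$\mathbb E[T_\Sigma HT_\Sigma^\top]\preceq4\,\Lambda\Big(H+\frac1{N+1}I\Big).$$

The second pilot uses all $n_0$ reserved records. With $u_i=D_ix_i/p$, define

$$Y_i=u_iu_i^\top-pq\operatorname{Diag}(u_iu_i^\top),\qquad
\tau=3456\Big(\frac dn+\frac q{\sqrt n}\Big),\qquad
\hat\Sigma=\frac2{n_0}\sum_{i\le n_0}Y_i+2\tau I .$$

If $\hat\Sigma$ is not positive definite, we replace it by $I$.

**Lemma 7 (Moment pilot).** *Suppose that $p\ge1/2$ and $p^{-d}>2d$. Put $A=H+(q^2/p)\operatorname{Diag}(H)+\tau I$. Then $A\preceq\hat\Sigma\preceq3A$ with probability at least $1-d/n$.*

**Theorem 3 (Upper bound).** *For all $n,d\ge1$, $p\in(0,1)$ and $0\le\mu\le1/d$, there is an estimator $\hat\beta$ with values in the unit ball such that*

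$$\sup_{\mathcal P_\mu}\mathbb E\,\mathcal E(\hat\beta)\lesssim r_{\rm full}+r_{\rm miss}.$$

## 5 The Minimax Rate

Theorems 1 and 3 together give the main result.

**Theorem 4 (Minimax rate).** *For all $n,d\ge1$, $p\in(0,1)$ and $0\le\mu\le1/(64d)$,*

$$\mathcal R(n,d,p,\mu)\asymp\min\Big\{\frac dn,\frac1{\sqrt n}\Big\}+\min\Big\{1,\ \frac{1-p}{p\sqrt n},\ \frac{(1-p)^2}{p^2\mu n},\ \frac1{np^d}\Big\}.$$

**Corollary 1 (Price of missingness).** *Let $\mu=0$.*

*(i) $\displaystyle\sup_{n\ge1}\ \mathcal R(n,d,p,0)/r_{\rm full}\asymp1+p^{-d}/d$.*

*(ii) If $p\ge1/2$ and $p^d\le n^{-1/2}$, then $\mathcal R(n,d,p,0)\asymp r_{\rm full}+q/\sqrt n$.*

By (i), missingness costs only a constant factor at every sample size exactly when $d\log(1/p)\le\log d+O(1)$. A record may thus lose about $\log d$ entries on average at no cost in the rate, although only about one record in $d$ is then complete.

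**Remark 1 (Debiased averaged SGD).** Theorem 4 of Sportisse et al. (2020) states a $1/n$ bound for well-specified models with bounded covariates. Its constant is polynomial in $d$ and $1/p$ and involves no eigenvalue of $H$. For $p=1/2$ and $d=\lceil\log_2n\rceil$, Theorem 1 shows that no estimator has this guarantee. Our proof also applies with Gaussian label noise, which satisfies the same shift bound (Lemma 8).

The obstruction is visible in (1). If the true parameter is zero, the debiased gradient at zero is $-\epsilon Dx/p$. Its covariance is $\operatorname{Var}(\epsilon)\{H+(q/p)\operatorname{Diag}(H)\}$. The analysis of Bach and Moulines (2013) needs this matrix to be bounded by a multiple of $H$, and that multiple cannot be uniform over ill-conditioned designs.

**Remark 2 (Scope).** The upper bound is a statistical statement. The matrix $\Lambda(\Sigma)$ involves an average over $2^d$ masks, and we do not analyze its Monte Carlo approximation. Theorem 4 takes the worst case over bounded labels. For noiseless models, we prove only the lower bound in Theorem 2.

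## Appendix A: Some Useful Lemmas

We use the following standard facts (see Tsybakov, 2009, Chapter 2). The quantity $h^2$ is at most $2$, is subadditive over products, and does not increase under measurable maps. Total variation is at most $h$. If one component has the same law under both measures, then $h^2$ is the average of its conditional values given that component.

Call a random variable *smooth* if it has density $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Such a variable is centered and has variance $1/3-2/\pi^2\ge1/8$.

**Lemma 8 (Shifts).** *If $g$ has independent smooth coordinates and $w$ is a fixed vector, then the laws of $g$ and $g+w$ satisfy $h^2\le\frac52\|w\|^2$.*

*Proof.* The function $\sqrt\chi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4\le5/2$. A shift by $t$ therefore gives $h^2\le\frac52t^2$. Sum over the coordinates. ∎

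**Lemma 9 (Two-point bound).** *Consider two well-specified laws with parameters $\beta_\pm$. Suppose that $(x^\top(\beta_+-\beta_-))^2\ge\eta$ almost surely under both. Suppose also that the two laws of $x$ satisfy $h^2\le1/4$, and that the two laws of one record satisfy $nh^2\le1/4$. Then every estimator has expected excess risk at least $\eta/16$ under one of the two laws.*

*Proof.* For every $f$, we have $(f(x)-x^\top\beta_+)^2+(f(x)-x^\top\beta_-)^2\ge\eta/2$. The minimum of the two laws of $x$ has mass at least $1/2$, so $\mathcal E_+(f)+\mathcal E_-(f)\ge\eta/4$. The minimum of the two sample laws also has mass at least $1/2$. Hence the two expected risks sum to at least $\eta/8$. ∎

**Lemma 10 (Tropp, 2012, Theorem 1.4).** *Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le L$ and $\|\sum_i\mathbb EX_i^2\|\le V$. Then, for $t\ge0$,*

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big).$$

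## Appendix B: Proofs in Section 3

### B.1 Proof of Lemma 1

Put $\rho=1-q/4$. Then $\rho\ge3/4$, and $\rho^4\ge p$ by Bernoulli's inequality. For $1\le j\le m$, define

$$v_j=\frac{\rho^{j-1}}{\big(\sum_{i=1}^m\rho^{2(i-1)}\big)^{1/2}},\qquad 
\sigma_j^2=\frac{(1-\rho)\rho^{j-1}}2+\frac1{2m}.$$

Let $S$ be diagonal with entries $\sigma_j$, let $g$ have independent smooth coordinates, and set $\xi=(I-vv^\top)Sg$. The three properties of $\xi$ follow from $\sum_j\sigma_j^2\le1$, $\sigma_j^2\ge1/(2m)$ and $\operatorname{Var}(g_j)\ge1/8$.

We now condition on $D$. The mask $D=I$ contributes at most $2p^m$ to $h^2$. For any other mask, let $\ell$ be the first missing index and put

$$w=Dv-\frac{\|Dv\|^2}{v_\ell}\,e_\ell .$$

Then $v^\top w=0$ and $Dw=Dv$. Replacing $g$ by $g+(s'-s)S^{-1}w$ thus turns $D(\xi+sv)$ into $D(\xi+s'v)$. By Lemma 8, the conditional value of $h^2$ is at most $\frac52(s-s')^2$ times

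$$\|S^{-1}w\|^2=\sum_jD_{jj}\frac{v_j^2}{\sigma_j^2}+\frac{\|Dv\|^4}{v_\ell^2\sigma_\ell^2}. \tag{2}$$

The expectation of the first term is at most

$$\frac{2p}{1-\rho}\cdot\frac{\sum_j\rho^{j-1}}{\sum_j\rho^{2(j-1)}}=\frac{8p}q\cdot\frac{1+\rho}{1+\rho^m}\le\frac{16p}{q^2}.$$

For the second term, $v_j^2\ge(1-\rho)\rho^{2(j-1)}$ gives $(v_j\sigma_j)^{-2}\le32q^{-2}\rho^{-3(j-1)}$. Since $\mathbb E\|Dv\|^4\le\mathbb E\|Dv\|^2=p$, the event $\{\ell=1\}$ contributes at most $32p/q^2$. Since $\mathbb P(\ell=j)=qp^{j-1}$ and $p/\rho^3\le\rho$, the event $\{\ell\ge2\}$ contributes at most

$$\frac{32}{q}\sum_{i\ge1}\Big(\frac p{\rho^3}\Big)^i\le\frac{32}q\cdot\frac{p}{\rho^3(1-\rho)}\le\frac{320p}{q^2}.$$

The expectation of (2) on $\{D\ne I\}$ is therefore at most $400p/q^2$, which proves the claim. ∎

### B.2 Proof of Lemma 2

Let $\bar P=(P_++P_-)/2$ and $\bar Q=(Q_++Q_-)/2$. Write $dP_\pm=(1\pm\alpha)\,d\bar P$ and $dQ_\pm=(1\pm\gamma)\,d\bar Q$, where $|\alpha|,|\gamma|\le1$. Then $R_\theta$ has density $1+\theta\alpha\gamma$ with respect to $\bar P\otimes\bar Q$. For $|t|\le1$,

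$$t^2\le\big(\sqrt{1+t}-\sqrt{1-t}\big)^2\le2t^2 .$$

Hence $h^2(R_+,R_-)\le2\int\alpha^2d\bar P\int\gamma^2d\bar Q\le2h^2(P_+,P_-)\,h^2(Q_+,Q_-)$. ∎

### B.3 Proof of Theorem 1

Throughout, $g'$ and $g''$ are smooth, $z$ is a uniform sign, and all sources of randomness are independent. Put $\delta=c\,r_{\rm miss}$ with $c=10^{-8}$.

**Step 1: two laws for $d\ge2$.** Take $v$ and $\xi$ from Lemma 1 with $m=d-1$. Put $a^2=8\mu+\delta\le1/8$ and $\kappa=\sqrt\delta/a\le1$. For $\theta=\pm1$, define

$$x=\tfrac12\big(\xi+azv,\ \ g'-\theta\sqrt\delta\,z\big),\qquad 
\beta_\theta=\tfrac12(\theta\kappa v,\ 1),\qquad 
y=\tfrac14g'+\tfrac12g''.$$

Then $x^\top\beta_\theta=g'/4$, so the law is well specified with noise $g''/2$. The bounds $\|x\|\le1$, $|y|\le1$ and $\|\beta_\theta\|\le1$ are immediate.

To check the eigenvalue condition, write $w\in\mathbb R^d$ as $(w_\perp+tv,w_d)$ with $v^\top w_\perp=0$. Then

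$$4\,\mathbb E(w^\top x)^2\ge\frac{\|w_\perp\|^2}{16m}+a^2(t-\theta\kappa w_d)^2+\frac{w_d^2}8,$$

while $\|w\|^2\le\|w_\perp\|^2+2(t-\theta\kappa w_d)^2+3w_d^2$. The smallest eigenvalue of $H$ is therefore at least $\min\{1/(64m),a^2/8,1/96\}$. This number is positive and at least $\mu$.

**Step 2: distance between the records.** Split a record into two parts. The first consists of the mask and the observed values in coordinates $1,\dots,m$. The second consists of the mask and the observed value in coordinate $d$, together with $y$. Given $z$, the parts are independent, with laws of the form $P_z$ and $Q_{\theta z}$. Lemma 1 gives

$$h^2(P_+,P_-)\le2p^{d-1}+4000\,pa^2/q^2 .$$

If coordinate $d$ is missing, the second part does not depend on $\theta z$. If it is observed, changing $\theta z$ from $1$ to $-1$ amounts to shifting $(g',g'')$ by $(2\sqrt\delta,-\sqrt\delta)$. Thus $h^2(Q_+,Q_-)\le\frac{25}2p\delta$. By Lemma 2 and the definition of $r_{\rm miss}$, the two record laws satisfy

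$$nh^2\le50\,np^d\delta+10^5\,\frac{np^2}{q^2}\big(8\mu\delta+\delta^2\big)\le50c+8\cdot10^5c+10^5c^2\le\frac14 .$$

Given $z$, the two laws of $x$ differ by a shift of $g'$ of size $2\sqrt\delta$, so they satisfy $h^2\le10\delta\le1/4$. Finally, $(x^\top(\beta_+-\beta_-))^2=\delta/4$. Lemma 9 gives $\mathcal R\ge\delta/64$.

**Step 3: the case $d=1$.** Take $x=z$, $\beta_\theta=\theta\sqrt\delta$ and $y=x\beta_\theta+g''/2$. If $x$ is missing, the law of $y$ does not depend on $\theta$. Otherwise, the two laws differ by a shift of $g''$ of size $4\sqrt\delta$. Hence $nh^2\le40np\delta\le1/4$, and Lemma 9 gives $\mathcal R\ge\delta/4$.

**Step 4: the complete-data term.** This is a standard application of Assouad's method, and we may reveal the missing entries to the learner. Let $k=\min\{d,\lceil\sqrt n\rceil\}$ and $s^2=k/(160n)$. Draw $x$ from the equal mixture of the uniform laws on $\{e_1,\dots,e_k\}$ and $\{e_1,\dots,e_d\}$. Then $H\succeq I/(2d)$.

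For $\theta\in\{\pm1\}^k$, let $\beta_\theta=(s\theta,0)$ and $y=x^\top\beta_\theta+g''/2$. Since $\|\beta_\theta\|^2\le1/40$, these laws belong to $\mathcal P_\mu$. For $j\le k$, we have $1/(2k)\le\mathbb P(x=e_j)\le1/k$. Flipping $\theta_j$ therefore gives $nh^2\le40ns^2/k=1/4$.

As in Lemma 9, the average of $\mathbb E(\hat f(e_j)-s\theta_j)^2$ over $\theta$ is at least $s^2/2$. Summing over $j$ with weights $\mathbb P(x=e_j)$ gives $\mathcal R\ge s^2/4\gtrsim r_{\rm full}$. Together with Steps 2 and 3, this proves the theorem. ∎

### B.4 Proof of Theorem 2

Let $m=\lfloor d/2\rfloor$, and let $\xi,\xi'$ be independent copies of the vector in Lemma 1. Put $a^2=10^{-5}\min\{1,q^2/(p\sqrt n)\}$. With $z$ and $g'$ as above, define

$$x=\tfrac12\Big(\xi+azv,\ \ \xi'+\big(\tfrac12g'-\theta az\big)v\Big),\qquad\beta_\theta=\tfrac12(\theta v,v),$$

and append a zero coordinate if $d$ is odd. Then $\|x\|\le1$ and $y=x^\top\beta_\theta=g'/8$.

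Split a record into its first block and its second block together with $y$. Given $z$, these parts are independent with laws $P_z$ and $Q_{\theta z}$. Apply Lemma 1 to both, conditioning on $g'$ for the second. Each squared distance is at most $2p^m+4000pa^2/q^2$. By Lemma 2,

$$nh^2\le16\,np^{2m}+6.4\cdot10^7\,np^2a^4/q^4\le1/4 .$$

Given $z$, the two laws of $x$ differ by a shift of $g'$ of size $4a$, so they satisfy $h^2\le40a^2\le1/4$. Lemma 9 applies with $\eta=a^2/4$. ∎

## Appendix C: Proofs in Section 4

### C.1 Proof of Lemma 3

The matrix $K=(D\Sigma D)^+$ is the inverse of the observed principal submatrix of $\Sigma$, padded with zeros. Hence $K=KD$, $D\Sigma K=D$ and $K\Sigma K=K$. Moreover, $\mathbb EK\succeq\mathbb P(D=I)\Sigma^{-1}\succ0$. Thus $\Lambda=\Lambda(\Sigma)$ is well defined and $T_\Sigma$ is unbiased.

For any unbiased rule $T$, we have $\mathbb E[T\Sigma T_\Sigma^\top]=\mathbb E[TD\Sigma K]\Lambda=\Lambda$. It follows that

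$$\mathbb E[T\Sigma T^\top]=\Lambda+\mathbb E[(T-T_\Sigma)\Sigma(T-T_\Sigma)^\top],$$

which proves (i). Taking $T=T_{\Sigma'}$ in (i) gives (ii). For (iii), take $\Pi_D=\Sigma^{1/2}K\Sigma^{1/2}$, which is symmetric and idempotent with rank $\operatorname{tr}D$. ∎

### C.2 Proof of Lemma 4

**Part (i).** Order the coordinates so that the diagonal entries of $\Sigma$ are $\omega_1\ge\dots\ge\omega_d$, and put $\omega_j=0$ for $j>d$. Fix $s\in\{0,\dots,d\}$. We compare $T_\Sigma$ with a rule that uses inverse-probability weighting on the last $d-s$ coordinates.

Define the independent diagonal matrices

$$D_s=\operatorname{diag}(D_{11},\dots,D_{ss},1,\dots,1),\qquad 
U_s=\operatorname{diag}(1,\dots,1,D_{s+1,s+1}/p,\dots,D_{dd}/p).$$

As in (1),

$$\Sigma_s:=\mathbb E[U_s\Sigma U_s]=\Sigma+\frac qp\operatorname{diag}(0,\dots,0,\omega_{s+1},\dots,\omega_d).$$

Let $T_s$ and $\Lambda_s$ be the optimal rule and its matrix for $\Sigma_s$ under the law of $D_s$. The product $T_s(D_s)U_s$ has mean $I$, and its $j$-th column vanishes when $D_{jj}=0$. It is therefore an unbiased rule for $D$. Lemma 3(i) gives $\Lambda(\Sigma)\preceq\mathbb E[T_s\Sigma_sT_s^\top]=\Lambda_s$. Consequently,

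$$\Lambda(\Sigma)-2\Sigma\preceq(\Lambda_s-2\Sigma_s)+\frac{2q}p\,\omega_{s+1}I. \tag{3}$$

By Lemma 3(iii), the matrix $J_s=\Sigma_s^{1/2}\Lambda_s^{-1}\Sigma_s^{1/2}$ satisfies $0\prec J_s\preceq I$ and $\operatorname{tr}(I-J_s)=qs$. At most $2qs$ of its eigenvalues are below $1/2$. Hence

$$\Lambda_s-2\Sigma_s=\Sigma_s^{1/2}(J_s^{-1}-2I)\Sigma_s^{1/2}$$

has at most $2qs$ positive eigenvalues.

For $1\le i\le d$, choose $s=\min\{d,\lceil i/(2q)\rceil-1\}$, so that $2qs<i$. By (3), the $i$-th largest eigenvalue of $\Lambda(\Sigma)-2\Sigma$ is at most $(2q/p)\,\omega_{\lceil i/(2q)\rceil}$. Let $W$ be the positive part of this matrix. Since $\omega_j$ is nonincreasing,

$$\operatorname{tr}W\le\frac{2q}p\sum_{i\ge1}\omega_{\lceil i/(2q)\rceil}\le\frac{4q^2}p\int_0^\infty\omega_{\lceil t\rceil}\,dt=\frac{4q^2}p\operatorname{tr}\Sigma .$$

**Part (ii).** Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $J=\mathbb E[\Pi_D]$. Then $\operatorname{tr}(\Sigma^{-1}\Lambda(\Sigma))=\sum_i1/\nu_i$. The complete mask gives $\nu_1\ge p^d$, which settles the case $d=1$.

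For $d\ge2$, let $E$ be the orthogonal projection onto the span of the first two eigenvectors. If exactly one entry is missing, then $I-\Pi_D$ has rank one, so $\operatorname{tr}(E\Pi_D)\ge1$. Therefore

$$2\nu_2\ge\nu_1+\nu_2=\mathbb E\operatorname{tr}(E\Pi_D)\ge dqp^{d-1}\ge dqp^d .$$

Since $\operatorname{tr}(I-J)=qd$, at most $2qd$ eigenvalues are below $1/2$. Hence

$$\sum_i\frac1{\nu_i}\le p^{-d}+2qd\cdot\frac2{dqp^d}+2d=5p^{-d}+2d.\qquad∎$$

### C.3 Proof of Lemma 5

**Step 1: a deterministic bound.** Let $\beta^*$ minimize $F(\beta)=\beta^\top H\beta-2b^\top\beta$ on the unit ball, and let $\tilde F$ be the objective in Step 3 of the algorithm. Put

$$\zeta=\hat\beta-\beta^*,\qquad \varepsilon=F(\hat\beta)-F(\beta^*)=\mathcal E(\hat\beta),\qquad\tilde\varepsilon=\tilde F(\beta^*)-\tilde F(\hat\beta).$$

First-order optimality gives $\zeta^\top H\zeta\le\varepsilon$ and $\zeta^\top\tilde H\zeta\le\tilde\varepsilon$.

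Let $w=(\hat\beta+\beta^*,-2)\in\mathbb R^{d+1}$. Then $\varepsilon=\zeta^\top Mw$ and $\tilde\varepsilon=-\zeta^\top\tilde Mw$. Also $\|w\|^2\le8$, $\|\zeta\|^2\le4$ and $\psi(\tilde M)\le\psi(M)$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}
\varepsilon+\tilde\varepsilon&=\zeta^\top(M-\hat M)w+\zeta^\top(\hat M-\tilde M)w\\
&\le\sqrt{8\psi(M)}\,\big(\sqrt{\varepsilon+4\lambda}+\sqrt{\tilde\varepsilon+4\lambda}\big)\\
&\le8\psi(M)+\tfrac12(\varepsilon+\tilde\varepsilon)+4\lambda .
\end{aligned}$$

Thus $\mathcal E(\hat\beta)\le8\lambda+16\psi(M)$.

**Step 2: the expectation.** The mask $D^{(k)}$ has the law of $D$ and is independent of $(D_{kk},x,y)$. Hence $\mathbb EZ=M$, and

$$\mathbb E[ZZ^\top]=\mathbb E\Big[\Big(\frac{\|x\|^2}p+y^2\Big)Txx^\top T^\top\Big]\preceq\frac2p\,\mathbb E[THT^\top].$$

The matrix $\hat M$ averages at least $n/2$ independent copies of $Z$. Therefore

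$$\mathbb E\psi(M)\le\frac4{pn}\operatorname{tr}\big((H+\lambda I)^{-1}\mathbb E[THT^\top]\big).$$

Insert this into Step 1. ∎

### C.4 Proof of Lemma 6

Fix $a\in\mathbb R^d$ and draw an additional copy $x_{N+1}$. Consider the affine space of functions $t(D)=T(D)^\top a$, where $T$ ranges over unbiased rules. Define the bilinear forms

$$\langle t,t'\rangle_0=\mathbb E_D[t^\top t'],\qquad\langle t,t'\rangle_i=\mathbb E_D[(t^\top x_i)(t'^\top x_i)],\quad1\le i\le N+1 .$$

Their seminorms satisfy $|t|_i\le|t|_0$.

Let $\bar t$ minimize $\Phi(t)=\sum_{j=0}^{N+1}|t|_j^2$ on this space, and let $t_i$ minimize $\Phi(t)-|t|_i^2$. The minimizers are unique, and $t_{N+1}=T_\Sigma^\top a$ by Lemma 3(i). Subtracting the two first-order conditions in the direction $\zeta=t_i-\bar t$ gives

$$|\zeta|_i^2\le|\zeta|_0^2\le\sum_{j\ne i}|\zeta|_j^2=\langle\bar t,\zeta\rangle_i\le|\bar t|_i\,|\zeta|_i .$$

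Hence $|t_i|_i\le2|\bar t|_i$. By exchangeability and Lemma 3(i),

$$\begin{aligned}
a^\top\mathbb E[T_\Sigma HT_\Sigma^\top]a
&=\frac1{N+1}\sum_{i=1}^{N+1}\mathbb E|t_i|_i^2
\le\frac4{N+1}\,\mathbb E\Phi(\bar t)\\
&\le\frac4{N+1}\min_t\mathbb E\Phi(t)
=4\,a^\top\Lambda\Big(H+\frac I{N+1}\Big)a .\qquad∎
\end{aligned}$$

### C.5 Proof of Lemma 7

Write $\Delta=\operatorname{Diag}(H)$. By (1), $G:=\mathbb EY_i=H+(q^2/p)\Delta$, so $A=G+\tau I$. Since $\|u_i\|^2\le4$, we have $\|Y_i\|\le4$ and

$$Y_i^2\preceq8u_iu_i^\top+8p^2q^2\operatorname{Diag}(u_iu_i^\top).$$

Taking expectations gives $\mathbb EY_i^2\preceq8H+16(q/p)\Delta\preceq(16/q)G$.

The centered matrices $X_i=A^{-1/2}(Y_i-G)A^{-1/2}$ therefore satisfy

$$\|X_i\|\le\frac8\tau,\qquad\mathbb EX_i^2\preceq\frac1\tau A^{-1/2}\,\mathbb E[Y_i^2]\,A^{-1/2}\preceq\frac{16}{q\tau}I .$$

Since $n_0\ge n/3$, Lemma 10 yields

$$\mathbb P\Big(\Big\|\frac1{n_0}\sum_iX_i\Big\|\ge\frac12\Big)\le2d\,e^{-n_0q\tau/144}\le2d\,e^{-8qd}\,e^{-8q^2\sqrt n}. \tag{4}$$

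The assumptions give $2d<p^{-d}\le e^{2qd}$. Thus $e^{-8qd}\le(2d)^{-4}$ and $q\ge1/(3d)$. Using $e^{-t}\le2/t^2$, the right-hand side of (4) is at most

$$\frac{2d}{16d^4}\cdot\frac{81d^4}{32n}\le\frac dn .$$

Outside this event, $A/2\preceq n_0^{-1}\sum_iY_i+\tau I\preceq3A/2$. ∎

### C.6 Proof of Theorem 3

The zero predictor has excess risk at most $1$, and every vector in the unit ball has excess risk at most $4$. We may therefore assume $n\ge2$.

For $t>0$, put $\varphi(t)=\min\{\sqrt{t/n},\,t/(\mu n)\}$. Then $r_{\rm miss}=\min\{1,\varphi(q^2/p^2),1/(np^d)\}$. Considering the two branches of $\varphi$ separately shows that

$$\mu+\varphi(t)\ge\sqrt{t/n},\qquad\frac t{n(\mu+\lambda)}\le\varphi(t)\quad\text{for all }\lambda\ge\varphi(t). \tag{5}$$

**Step 1: inverse-probability weighting.** For $T=D/p$, identity (1) gives $\operatorname{tr}\mathbb E[THT^\top]\le1/p$. Take $\lambda=\varphi(p^{-2})$. Lemma 5 and (5) give

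$$\mathbb E\,\mathcal E(\hat\beta)\le72\,\varphi(p^{-2}). \tag{6}$$

**Step 2: the complete-case pilot.** Let $p\ge1/2$ and $\lambda=2/(np^d)$. Use the rule of Lemma 6, computed from the $N\sim\mathrm{Bin}(n_0,p^d)$ complete reserved records. Given $N$, their covariates are independent copies of $x$. Moreover,

$$H+\frac I{N+1}\preceq\Big(1+\frac1{\lambda(N+1)}\Big)(H+\lambda I),\qquad\mathbb E\frac1{N+1}\le\frac1{(n_0+1)p^d}\le\lambda .$$

Lemmas 6 and 3(ii) give $\mathbb E[THT^\top]\preceq8\Lambda(H+\lambda I)$, where the expectation includes the pilot. Apply Lemma 5 conditionally on the pilot, take expectations, and use Lemma 4(ii). This yields

$$\mathbb E\,\mathcal E(\hat\beta)\lesssim\frac{d+p^{-d}}n. \tag{7}$$

Now let $p<1/2$. Keep each record independently with probability $(p/q)^k$, where $k$ is its number of missing entries. For every fixed mask, the probability of drawing and keeping it is $p^d$. The retained records thus follow the model with observation probability $1/2$, and their number is $N'\sim\mathrm{Bin}(n,(2p)^d)$. Apply (7) to them, returning zero if $N'\le1$. Then

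$$\mathbb E\,\mathcal E(\hat\beta)\lesssim2^d\,\mathbb E\frac1{N'+1}\le\frac1{np^d}. \tag{8}$$

**Step 3: the moment pilot.** Let $p\ge1/2$. We claim that some estimator satisfies

$$\mathbb E\,\mathcal E(\hat\beta)\lesssim\frac dn+\varphi(q^2). \tag{9}$$

If $p^{-d}\le2d$, this follows from (7). Otherwise, take $T=T_{\hat\Sigma}$ and $\lambda=d/n+\varphi(q^2)$. By (5), $\tau\lesssim\mu+\lambda$.

On the event of Lemma 7, we have $H\preceq\hat\Sigma\preceq3A$. Lemmas 3 and 4(i) then give

$$\mathbb E_D[THT^\top]\preceq\Lambda(\hat\Sigma)\preceq3\Lambda(A)\preceq6A+3W,\qquad\operatorname{tr}W\le8q^2(2+\tau d).$$

Since $A-H\succeq0$ and $\operatorname{tr}(A-H)\le2q^2+\tau d$, it follows that

$$\operatorname{tr}\big((H+\lambda I)^{-1}\mathbb E_D[THT^\top]\big)\lesssim d+\frac{q^2+\tau d}{\mu+\lambda}\lesssim d+n\varphi(q^2).$$

Lemma 5 gives the bound (9) on this event. Its complement contributes at most $4d/n$, which proves the claim.

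**Step 4: choosing the estimator.** If $p<1/2$, then $\varphi(p^{-2})\le4\varphi(q^2/p^2)$. The best of (6), (8) and the zero predictor therefore has risk $\lesssim r_{\rm miss}$.

If $p\ge1/2$, then (6) is $\lesssim n^{-1/2}$. The best of (7), (9) and the zero predictor has risk $\lesssim d/n+r_{\rm miss}$. The smaller of these two bounds is $\lesssim r_{\rm full}+r_{\rm miss}$.

In both cases, the choice depends only on $(n,d,p,\mu)$. ∎

## Appendix D: Proofs in Section 5

### D.1 Proof of Corollary 1

For (i), if $r_{\rm full}=d/n$, then $r_{\rm miss}/r_{\rm full}\le p^{-d}/d$, with equality for all sufficiently large $n$. If $r_{\rm full}=n^{-1/2}$, then

$$\frac{r_{\rm miss}}{r_{\rm full}}\le\frac qp\le\frac{(1+q/p)^d}d=\frac{p^{-d}}d .$$

For (ii), the assumptions give $1/(np^d)\ge n^{-1/2}\ge q/(p\sqrt n)$. Hence $r_{\rm miss}=q/(p\sqrt n)\asymp q/\sqrt n$. Both claims now follow from Theorem 4. ∎
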